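\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\fR}{\mathcal{R}}
\newcommand{\fS}{\mathcal{S}}
\newcommand{\fT}{\mathcal{T}}
\newcommand{\fQ}{\mathcal{Q}}
\newcommand{\fH}{\mathcal{H}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\sZ}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Rlin}{\fR_{\mathrm{lin}}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vw}{\boldsymbol{\omega}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\vxi}{\boldsymbol{\xi}}
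\newcommand{\veta}{\boldsymbol{\eta}}
\newcommand{\mW}{\boldsymbol{W}}
\newcommand{\mD}{\boldsymbol{D}}
\newcommand{\mI}{\boldsymbol{I}}
\newcommand{\mG}{\boldsymbol{\Gamma}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Fitting a Whole Activation Homotopy with One Neural Network:\\ Sharp Rates in Width and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Homotopy Relaxation Training Algorithm (HRTA) trains a neural network through the activations $\sigma_s=(1-s)\mathrm{Id}+s\,\mathrm{ReLU}$, and its loss jumps when $s$ is changed. We ask whether one set of weights can fit the data for every $s$ in an interval, so that no jump occurs. Unless the labels are linear in the inputs, no finite network can do this. We determine how close a network can come. With $L$ hidden layers of width $m$, the least worst-case loss over the interval has exact order $m^{-2L(L-1)}$, for every $L$. This exponent is quadratic in the depth, whereas the exponent for ReLU approximation of a smooth curved function is at most linear. We also show that training takes advantage of depth. In the infinite-width kernel limit with at least two hidden layers, the total loss incurred by HRTA is bounded uniformly over all infinite schedules. With two hidden layers of finite width, training the output layer attains the optimal rate up to logarithmic factors.
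\end{abstract}

\section{Introduction}

Neural networks (NNs) with the rectified linear unit (ReLU) are usually trained with the activation function held fixed. Homotopy methods instead solve a chain of related problems, each started from the solution of the one before \cite{chen2019}. The homotopy relaxation training algorithm (HRTA) of Yang, Chen and Hao \cite{yang2023} forms this chain from the activations
\[
\sigma_s(z)=(1-s)z+s\sigma(z),\qquad \sigma(z)=\max\{z,0\},\qquad 0<s<2 .
\]
They analyze two-layer NNs through the neural tangent kernel (NTK) \cite{jacot2018} and report experiments with three layers. They also point out a drawback: the loss rises when $s$ is changed, and a short stage may fail to recover what was lost.

Several works compare different members of this family. Convergence bounds for each fixed leaky ReLU are given in \cite{guo2024}, and changes of the loss landscape along an activation homotopy are studied in \cite{alexander2026}. Randomly drawn slopes have been used as a regularizer \cite{xu2015}. A ReLU network can be rewritten as a leaky ReLU network of twice the width \cite[Proposition 4]{zhang2022}, and approximate conversions exist for many other activations \cite{zhang2024}. In these conversions the weights are chosen after the activation is known.

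In this paper, we choose the weights first. \emph{Can a single parameter vector solve all stages of the homotopy at once?} To our knowledge this question has not been studied. We show that, for labels that no linear function fits, the answer is negative at every finite width and depth, and we find the size of the obstruction. Let $\fR_{S,s}$ be the training loss with activation $\sigma_s$, and let $I\subset(0,2)$ be a closed interval. For $L$ hidden layers of width $m$, Theorem \ref{main} states that
\begin{equation}\label{law}
\inf_{\vth}\ \max_{s\in I}\ \fR_{S,s}(\vth)\ \asymp\ m^{-2L(L-1)} .
\end{equation}
Thus width does not remove the obstruction for the two-layer NNs of \cite{yang2023}. With three, four and five layers, the loss decays like $m^{-4}$, $m^{-12}$ and $m^{-24}$. Theorems \ref{infinite} and \ref{finite} show that HRTA itself makes use of a second hidden layer, at infinite and at finite width.

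The nonlinear part of $\sigma_s$ carries a factor $s$, so a network that ignores $s$ must in effect divide by it. A ReLU network with input $s$ cannot approximate $1/s$ better than $m^{-\fO(L)}$ \cite{safran2017,yarotsky2017}, so the standard rates for ReLU approximation do not yield (\ref{law}). Our construction uses the unwanted factor $s$ as an exact multiplication. Each layer then both refines a grid and raises the degree of a piecewise polynomial on it, and these two gains multiply in the exponent.

Some of the tools are known. The lower bound counts polynomial pieces as in \cite{bartlett1998,telgarsky2016} and uses Legendre polynomials as in \cite{safran2017}. The telescoping sum in the upper bound extends Yarotsky's expansion of $t^2$ in sawtooth functions \cite{yarotsky2017} to higher degrees. The training results use a loss bound of the type proved in \cite{cesa1996}.

Section \ref{setting} describes the networks and the algorithm. Section \ref{approx} proves (\ref{law}), and Section \ref{training} treats training.

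\section{Homotopy Relaxation Training for Deep Networks}\label{setting}

Let $S=\{(\vx_i,y_i)\}_{i=1}^n$ be a sample with $\vx_i\in[0,1]^d$. A NN with $L$ hidden layers of width $m$ is defined by
\[
\vg^1_s(\vx)=\mW_1\vx,\qquad
\vg^{l+1}_s(\vx)=\frac{1}{\sqrt m}\mW_{l+1}\sigma_s(\vg^l_s(\vx)),\qquad
\phi_s(\vx;\vth)=\frac{1}{\sqrt m}\va^\T\sigma_s(\vg^L_s(\vx)),
\]
where $\vth=(\mW_1,\dots,\mW_L,\va)$. The case $L=1$ is the two-layer NN of \cite{yang2023}. The loss is
\[
\fR_{S,s}(\vth)=\frac1{2n}\sum_{i=1}^n|\phi_s(\vx_i;\vth)-y_i|^2 .
\]
Fix $I=[s_-,s_+]$ with $0<s_-<s_+<2$. HRTA starts from $\vth_0\sim\mathcal N(\boldsymbol 0,\mI)$ and iterates
\begin{equation}\label{hrta}
\vth_{t+1}=\vth_t-\tau\nabla_{\vth}\fR_{S,s(t)}(\vth_t).
\end{equation}
We call any sequence $s(0),s(1),\ldots$ in $I$ a \emph{schedule}. In \cite{yang2023} it is constant within each stage and increases between stages. We will mostly write the activation as
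\begin{equation}\label{form}
\sigma_s(z)=z+s\,\sigma(-z).
\end{equation}

\begin{remark}\label{two}
For $L=1$ a jump cannot be avoided even between two prescribed stages. Put
\[
\Rlin=\min_{\boldsymbol\beta\in\sR^d}\frac1{2n}\sum_{i=1}^n|\boldsymbol\beta^\T\vx_i-y_i|^2 .
\]
The residual vector $\vr(s)=(\phi_s(\vx_i;\vth)-y_i)_i$ is affine in $s$, so $s'\vr(s)-s\vr(s')=(s'-s)\vr(0)$. Since $\phi_0$ is linear in $\vx$, the Cauchy--Schwarz inequality gives
\[
\fR_{S,s}(\vth)+\fR_{S,s'}(\vth)\ge\tfrac18(s-s')^2\,\Rlin\qquad(s,s'\in I)
\]
for every width and every $\vth$.
\end{remark}

\section{Approximation Analysis}\label{approx}

The lower bound is Proposition \ref{lower} and the construction is Proposition \ref{upper}. They are combined in Theorem \ref{main}.

\subsection{Preliminaries}

We use the following conventions.

\textbf{1}. The length of an interval $J$ is $|J|$. The coordinates of $\vx$ are $x^{(1)},\dots,x^{(d)}$.

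\textbf{2}. Positive constants $c,C$ may depend on $S$, $I$ and $L$, but never on $m$. We write $A\asymp B$ if $cB\le A\le CB$.

\textbf{3}. A function of $(s,\vx)\in I\times[0,1]^d$ is \emph{available at layer $r$} if it is a linear combination, with constant coefficients, of the outputs of the $r$-th hidden layer. Layer $0$ is the input. Such a function can be the pre-activation of a neuron in layer $r+1$, or the output of the NN if $r=L$.

\begin{assumption}\label{data}
The inputs $\vx_i$ are nonzero and pairwise non-parallel, and $\Rlin>0$.
\end{assumption}

This holds for generic samples with $n>d\ge2$. The next lemma is standard; compare \cite[Theorem 3.1]{du2019}.

\begin{lemma}\label{indep}
Under Assumption \ref{data}, the $d$ coordinates of $\vw\in\sR^d$ and the $n$ functions $\sigma(-\vw^\T\vx_i)$ are linearly independent functions of $\vw$. In particular, there are $\vw_1,\dots,\vw_n$ for which the matrix $(\sigma(\vw_j^\T\vx_i))_{i,j}$ is invertible.
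\end{lemma}

\begin{proof}
The hyperplanes $\vx_i^\perp$ are distinct, so each contains a point lying on none of the others. At that point $\sigma(-\vw^\T\vx_i)$ is the only non-differentiable function in the list. Its coefficient in a linear relation therefore vanishes, and then so do the coefficients of the coordinates. It follows that the vectors $(\sigma(\vw^\T\vx_i))_i$, $\vw\in\sR^d$, span $\sR^n$.
\end{proof}

\subsection{Lower bound}

The output is a piecewise polynomial in $s$, and every piece extrapolates at $s=0$ to the same linear network.

\begin{lemma}\label{pieces}
Fix $\vth$ and $\vx$. The interval $I$ can be divided into at most $L!\,m^{L-1}$ intervals, on each of which $s\mapsto\phi_s(\vx;\vth)$ agrees with a polynomial $p$ such that $\deg p\le L$ and $p(0)=\phi_0(\vx;\vth)$.
\end{lemma}

\begin{proof}
We claim that $I$ can be divided into at most $l!\,m^{l-1}$ intervals on which no entry of $\vg^1_s,\dots,\vg^l_s$ changes sign. For $l=1$ this holds because $\vg_s^1$ does not depend on $s$. Suppose it holds for $l$. On each of the intervals, (\ref{form}) gives $\sigma_s(\vg^j_s)=(\mI-s\mD_j)\vg^j_s$ for $j\le l$, where the $\mD_j$ are constant diagonal matrices with entries in $\{0,1\}$. The $m$ entries of $\vg^{l+1}_s$ are thus polynomials of degree at most $l$ there. Their sign changes cut the interval into at most $1+lm\le(l+1)m$ parts, which proves the claim.

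On each interval obtained for $l=L$, the output equals
\[
p(s)=m^{-L/2}\va^\T(\mI-s\mD_L)\mW_L\cdots(\mI-s\mD_1)\mW_1\vx .
\]
Setting $s=0$ gives $\phi_0(\vx;\vth)$, whatever the matrices $\mD_j$ are.
\end{proof}

\begin{proposition}\label{lower}
For all $L,m\ge1$ and all $\vth$,
\[
\frac1{|I|}\int_I\fR_{S,s}(\vth)\,\mathrm ds\ \ge\ \frac{\Rlin}{(L+1)^2}\left(\frac{|I|}{8\,L!\,m^{L-1}}\right)^{2L}.
\]
\end{proposition}

\begin{proof}
Let $J\subset I$ be an interval and $q$ a polynomial of degree at most $L$. Let $\psi$ be the increasing affine map taking $J$ onto $[-1,1]$. Since $J\subset(0,2)$, we have $1\le|\psi(0)|\le4/|J|$. If $\ell_j$ denotes the $j$-th Legendre polynomial, the functions $\sqrt{(2j+1)/|J|}\;\ell_j\circ\psi$ are orthonormal in $L^2(J)$. Laplace's formula
\[
\ell_j(z)=\frac1\pi\int_0^\pi\bigl(z+\sqrt{z^2-1}\cos t\bigr)^j\,\mathrm dt
\]
shows that $|\ell_j(z)|\le(2|z|)^j$ for $|z|\ge1$. Expanding $q$ and applying the Cauchy--Schwarz inequality, we obtain
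\[
q(0)^2\le\frac{(L+1)^2}{|J|}\left(\frac8{|J|}\right)^{2L}\int_Jq(s)^2\,\mathrm ds .
\]
Apply this to $q=p-y_i$ on each interval $J$ that Lemma \ref{pieces} provides for $\vx_i$. Then
\[
\int_I|\phi_s(\vx_i;\vth)-y_i|^2\,\mathrm ds\ \ge\ \frac{|\phi_0(\vx_i;\vth)-y_i|^2}{(L+1)^2\,8^{2L}}\sum_J|J|^{2L+1}.
\]
By convexity the last sum is at least $|I|\,(|I|/(L!\,m^{L-1}))^{2L}$. Sum over $i$, and note that $\fR_{S,0}(\vth)\ge\Rlin$ because $\phi_0$ is linear in $\vx$.
\end{proof}

Since $I$ is arbitrary, no finite NN has zero loss on any interval of parameters when $\Rlin>0$. The same proof allows biases, with $\Rlin$ replaced by the least loss of an affine function.

\subsection{Upper bound}

The construction reproduces any two-layer ReLU network on the whole cube, with a relative error that depends only on $s$.

\begin{proposition}\label{upper}
Let $f(\vx)=\sum_{j=1}^Nb_j\sigma(\vw_j^\T\vx)$, and let $L\ge2$ and $k\ge1$ be integers. If $m\ge9(d+2N)L^2k$, there are a parameter vector $\vth$ and a function $e$ on $I$ such that
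\[
\phi_s(\vx;\vth)=(1-e(s))f(\vx),\qquad |e(s)|\le\left(\frac{|I|}{s_-}\right)^Lk^{-L(L-1)}
\]
for all $s\in I$ and $\vx\in[0,1]^d$. Moreover, $e$ vanishes at $k^{L-1}+1$ points of $I$.
\end{proposition}

The proof rests on two lemmas about periodic splines. For $r\ge1$, let $\fT_{r,k}$ be the space of continuous $3$-periodic functions on $\sR$ that are polynomials of degree at most $r$ between consecutive \emph{knots} $j/k$, $j\in\sZ$. Its dimension is $3kr$. For $r\ge2$, let $\fS_r$ be the subspace of those $P\in\fT_{r,1}$ whose coefficient of $t^r$ is the same on all intervals $[j,j+1]$. We denote this coefficient, which may be zero, by $\kappa(P)$. Splines with a common leading coefficient are classically called monosplines. After the substitution $t\sim1/s$, this common coefficient becomes the common value $p(0)$ required by Lemma \ref{pieces}.

Given a polynomial $p$ of degree at most $r$, with $r\ge2$, and a number $b$, there is an extension
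\begin{equation}\label{extension}
P\in\fS_r\quad\text{with}\quad P=p\ \text{ on }[0,1],\qquad P(2)=b.
\end{equation}
Indeed, on $[0,3]$ add to $p$ the piecewise linear function with values $0$, $0$, $b-p(2)$, $p(0)-p(3)$ at $0,1,2,3$, and continue periodically. This does not change the coefficient of $t^r$.

The first lemma says that one layer of ReLUs refines the knots by a factor $k$.

\begin{lemma}\label{refine}
For $r\ge2$ and $k\ge1$ there are $Q_1,\dots,Q_{6kr}\in\fS_r$ such that
\[
\fT_{r,k}\subset\spn\{\sigma(Q_1),\dots,\sigma(Q_{6kr})\}.
\]
\end{lemma}

\begin{proof}
It suffices to show that $\fT_{r,k}$ is spanned by those of its elements that have the form $\sigma(Q)-\sigma(Q')$ with $Q,Q'\in\fS_r$, since a basis can then be selected among them. Every $Q\in\fS_r$ has this form, as $Q=\sigma(Q)-\sigma(-Q)$.

Let $\alpha<\beta$ be knots in one interval $[j,j+1]$, and let $p$ be a polynomial of degree at most $r$ with $p(\alpha)=p(\beta)=0$. Call the $3$-periodic continuation of $p\,\mathbf 1_{[\alpha,\beta]}$ a \emph{bump}. We show that bumps have the required form. The space $\fS_r$ is invariant under integer translations, so we may assume $j=0$.

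Use (\ref{extension}) to extend $p$ to some $P\in\fS_r$, and to extend $(t-\alpha)(\beta-t)$ to $H\in\fS_r$. Take $H(2)$ so negative that $H'\le-1$ on $(1,2)$ and $H'\ge1$ on $(2,3)$. Since $H(1)\le0$ and $H(3)=H(0)\le0$, the function $H$ is positive exactly on $(\alpha,\beta)+3\sZ$. It vanishes only on $\{\alpha,\beta\}+3\sZ$, and its one-sided derivatives there are nonzero. The function $P$ is Lipschitz and vanishes at those points. Hence $|P|\le K|H|$ on $\sR$ for some $K>0$, and
\[
\sigma(KH+P)-\sigma(KH)=P\,\mathbf 1_{\{H>0\}} .
\]
The right side is the bump.

Now take $G\in\fT_{r,k}$. Subtract its piecewise linear interpolant at the integers, which belongs to $\fS_r$. For each non-integer knot $\gamma$ in one period, subtract a quadratic bump on $[\gamma-1/k,\gamma+1/k]$ so as to cancel the value at $\gamma$. The remainder vanishes at every knot, so it is a sum of bumps.
\end{proof}

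Put $\Delta=1/s_--1/s_+$ and
\[
v=v(s)=\frac{1/s-1/s_+}{\Delta}\in[0,1].
\]
Define spaces of continuous functions on $I$ by $V_0=\spn\{1\}$, $V_1=\spn\{1,s\}$ and
\[
V_r=\spn\{s^rP(k^lv):\ P\in\fS_r,\ 0\le l\le r-1\}\qquad(r\ge2).
\]
Since $sv=(1-s/s_+)/\Delta$, the functions $s^rv^j$, $0\le j\le r$, form a basis of the polynomials in $s$ of degree at most $r$. By (\ref{extension}), $V_r$ contains all these polynomials. Also $\dim V_r\le3(r+1)^2$.

The second lemma passes from $V_r$ to $V_{r+1}$ by the operation $q\mapsto s\,\sigma(q)$.

\begin{lemma}\label{step}
For each $r\ge0$ there is a set $\fQ_r\subset V_r$ with at most $6k(r+1)^2$ elements such that
\[
V_{r+1}\subset\spn\{1\}+U_r,\qquad\text{where }U_r=\spn\{s\,\sigma(q):q\in\fQ_r\}.
\]
More precisely, if $r\ge1$, $P\in\fS_{r+1}$ and $0\le l\le r$, then
\begin{equation}\label{constant}
s^{r+1}P(k^lv)-\kappa(P)\,(k^l/\Delta)^{r+1}\in U_r .
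\end{equation}
\end{lemma}

\begin{proof}
Put $1,s,\dots,s^r$ into $\fQ_r$, so that $s,\dots,s^{r+1}\in U_r$. This settles $r=0$.

For $r\ge1$ we add at most $6kr^2$ further functions, in such a way that
\begin{equation}\label{details}
s^{r+1}G(k^jv)\in U_r\qquad\text{for all }G\in\fT_{r,k},\ \ 0\le j\le r-1 .
\end{equation}
If $r=1$, add the functions $s(v-i/k)\in V_1$ for $0\le i<k$. On $[0,1]$, every $G\in\fT_{1,k}$ is a combination of $1$ and the functions $\sigma(t-i/k)$, so (\ref{details}) holds. If $r\ge2$, add the functions $s^rQ_i(k^jv)\in V_r$, with $Q_i$ from Lemma \ref{refine} and $0\le j\le r-1$. Then (\ref{details}) follows from
\[
s\,\sigma\bigl(s^rQ_i(k^jv)\bigr)=s^{r+1}\sigma\bigl(Q_i(k^jv)\bigr).
\]
In total $\fQ_r$ has at most $6kr^2+r+1\le6k(r+1)^2$ elements.

Given $P\in\fS_{r+1}$, set $G(t)=P(kt)-k^{r+1}P(t)$. Between consecutive knots, both $P(kt)$ and $k^{r+1}P(t)$ have $\kappa(P)k^{r+1}$ as their coefficient of $t^{r+1}$. Thus $G\in\fT_{r,k}$. Telescoping gives
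\[
P(k^lv)=k^{l(r+1)}P(v)+\sum_{j=0}^{l-1}k^{(l-1-j)(r+1)}G(k^jv).
\]
Multiply by $s^{r+1}$. The sum then lies in $U_r$ by (\ref{details}). Because $v\in[0,1]$, the function $s^{r+1}P(v)$ is a polynomial in $s$ of degree at most $r+1$, with constant term $\kappa(P)\Delta^{-(r+1)}$. This proves (\ref{constant}), and hence the inclusion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Let $P$ be the $1$-periodic function that equals $t^L-t$ on $[0,1]$. Then $P\in\fS_L$, $\kappa(P)=1$ and $|P|\le1$. Define
\[
e(s)=\left(\frac{\Delta s}{k^{L-1}}\right)^LP(k^{L-1}v(s)).
\]
The bound on $e$ follows from $\Delta s\le|I|/s_-$. Also $e(s)=0$ whenever $k^{L-1}v(s)$ is an integer, which happens at $k^{L-1}+1$ points. By (\ref{constant}) with $r=l=L-1$,
\begin{equation}\label{oneminus}
1-e\in U_{L-1}.
\end{equation}

We build the layers so that $x^{(j)}q(s)$ is available at layer $r$ for all $j\le d$ and $q\in V_r$. This is true for $r=0$. Suppose it is true for some $r\le L-1$. The space $V_r$ contains the constants, so it has a basis of positive functions $q^+$. In layer $r+1$ place the neurons
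\[
\sigma_s(x^{(j)}q^+)=x^{(j)}q^+,\qquad
\sigma_s(-x^{(j)}q)=-x^{(j)}q+x^{(j)}s\,\sigma(q)\quad(q\in\fQ_r).
\]
Both identities follow from (\ref{form}) and $x^{(j)}\ge0$. They show that all functions in $x^{(j)}V_r$ and $x^{(j)}U_r$ are available at layer $r+1$. By Lemma \ref{step}, so are those in $x^{(j)}V_{r+1}$. Each of the $L$ layers has used at most $d(3L^2+6kL^2)\le9dL^2k$ neurons.

It remains to insert $f$ in the last layer. Let $z=\vw_j^\T\vx$ and $q\in\fQ_{L-1}$, and take a constant $K\ge\max_I|q|$. Checking the two signs of $z$ gives
\begin{equation}\label{abs}
|z|\,\sigma(q)=\sigma(zq)+\sigma(-z(q+K))-\sigma(-Kz).
\end{equation}
Each argument on the right is $z\tilde q$ with $\tilde q\in V_{L-1}$, so it is available at both layers $L-1$ and $L$. Moreover $s\,\sigma(z\tilde q)=\sigma_s(-z\tilde q)+z\tilde q$. By (\ref{abs}), three more neurons in layer $L$ therefore make $|z|\,s\,\sigma(q)$ available there. The function $z\,s\,\sigma(q)$ is available at layer $L$ already, and the average of the two is $\sigma(z)\,s\,\sigma(q)$.

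Doing this for all $j\le N$ and $q\in\fQ_{L-1}$ takes at most $18NL^2k$ neurons. By (\ref{oneminus}), $(1-e)f$ is now available at layer $L$, and we take it as the output. Unused neurons receive zero weights.
\end{proof}

\subsection{The optimal rate}

The two propositions match in their dependence on the width.

\begin{theorem}\label{main}
Suppose that Assumption \ref{data} holds, and fix $L\ge1$. There are $c,C>0$ such that, for all $m\ge1$,
\[
c\,m^{-2L(L-1)}\le\inf_{\vth}\frac1{|I|}\int_I\fR_{S,s}(\vth)\,\mathrm ds\le\inf_{\vth}\max_{s\in I}\fR_{S,s}(\vth)\le C\,m^{-2L(L-1)} .
\]
\end{theorem}

\begin{proof}
The first inequality is Proposition \ref{lower}, and the second is immediate. For the third, put $k=\lfloor m/(9(d+2n)L^2)\rfloor$. If $L=1$ or $k=0$, the zero network suffices once $C$ is large. Otherwise Lemma \ref{indep} gives a two-layer ReLU network $f$ with $n$ neurons and $f(\vx_i)=y_i$ for all $i$. Proposition \ref{upper} then gives $\vth$ with
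\[
\max_{s\in I}\fR_{S,s}(\vth)\le\left(\frac{|I|}{s_-}\right)^{2L}k^{-2L(L-1)}\,\frac1{2n}\sum_{i=1}^ny_i^2 .\qedhere
\]
\end{proof}

We can also count the stages that one network can solve exactly.

\begin{corollary}
Under Assumption \ref{data}, for fixed $L\ge2$ and all large $m$,
\[
\max_{\vth}\ \#\{s\in I:\fR_{S,s}(\vth)=0\}\asymp m^{L-1}.
\]
\end{corollary}

\begin{proof}
The network above has zero loss at $k^{L-1}+1$ points. Conversely, for every $\vth$ some $i$ has $\phi_0(\vx_i;\vth)\ne y_i$. None of the polynomials $p-y_i$ from Lemma \ref{pieces} is then zero, so together they have at most $L\cdot L!\,m^{L-1}$ roots.
\end{proof}

For $L\ge4$ this number is of larger order than the number $\fO(m^2)$ of weights.

\begin{remark}
The proof of Theorem \ref{main} uses width of order $nk$. The cost of fitting the sample and the cost of ignoring $s$ can instead be made additive. Put $\nu(\vx)=\sum_jx^{(j)}$, and scale the labels so that $|y_i|\le\nu(\vx_i)$. Choose bits $\beta_{ib}$ such that $Y_i=\sum_{b=0}^B2^{-b}\beta_{ib}$ is within $2^{-B}$ of $1+y_i/\nu(\vx_i)$. By Lemma \ref{indep}, $n$ more neurons in the first layer make available functions $\chi_b$ with $\chi_b(s,\vx_i)=s(1-\beta_{ib})$. These values are nonnegative, so one neuron per layer carries each $\chi_b$ forward on the sample. In the last layer, replace (\ref{abs}) by the identity
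\[
\sigma(\nu q-K\chi_b)=\beta_{ib}\,\nu\,\sigma(q)\qquad\text{at }\vx=\vx_i,
\]
which holds for large $K$. This realizes the outputs $\nu(\vx_i)[(1-e(s))Y_i-1]$, which are within $d(2|e(s)|+2^{-B})$ of $y_i$. For fixed $d$, $I$ and $L\ge2$, width
\[
n+\fO\bigl(\varepsilon^{-1/(L(L-1))}\log(1/\varepsilon)\bigr)
\]
therefore gives error at most $\varepsilon$ at every sample and every $s\in I$.
\end{remark}

\begin{remark}
It matters that all layers share one parameter. Suppose instead that layer $l$ has its own $s_l\in I$. Let $\vr_l$ be the residual vector when the layers after $l$ use the identity activation. Then $\vr_l$ is affine in $s_l$ and equals $\vr_{l-1}$ at $s_l=0$. As in Remark \ref{two}, one of the choices $s_l=s_\pm$ gives $\|\vr_l\|\ge\frac{|I|}{s_++s_-}\|\vr_{l-1}\|$. The worst-case loss is thus at least $(|I|/(s_++s_-))^{2L}\Rlin$, whatever the width.
\end{remark}

\section{Convergence Analysis}\label{training}

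Proposition \ref{lower} limits every training method. If $s(t)$ is drawn uniformly from $I$, independently of $\vth_t$, then
\begin{equation}\label{floor}
\E\,\fR_{S,s(t)}(\vth_t)\ge c\,m^{-2L(L-1)} .
\end{equation}
For $L=1$ this floor does not depend on the width. We now show that for $L\ge2$ HRTA removes it at infinite width, and that for $L=2$ it nearly reaches the floor at finite width.

Both proofs use the following form of the second layer. By (\ref{form}), each entry of $\vg^2_s(\vx_i)$ equals
\begin{equation}\label{second}
g(s,i)=\vxi^\T\vx_i+s\,\eta_i
\end{equation}
for a vector $(\vxi,\veta)\in\sR^{d+n}$ attached to that neuron. At initialization, given $\mW_1$, these $m$ vectors are independent centered Gaussians. Their covariance $\mG_m$ is the empirical Gram matrix, over the rows of $\mW_1$, of the $d+n$ functions in Lemma \ref{indep}. By the law of large numbers, $\mG_m$ converges in probability to the Gram matrix $\mG$ of these functions under $\mathcal N(\boldsymbol0,\mI)$. Lemma \ref{indep} shows that $\mG$ is positive definite.

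\subsection{Convergence at infinite width}

We use the NTK recursion of \cite{jacot2018}, with $s$ as an additional input. For $\alpha=(s,i)$ and $\alpha'=(s',i')$ in $I\times\{1,\dots,n\}$, put $\Theta^1(\alpha,\alpha')=\Sigma^1(\alpha,\alpha')=\vx_i^\T\vx_{i'}$. Let $g^l$ be a centered Gaussian process with covariance $\Sigma^l$, and define
\begin{gather*}
\Sigma^{l+1}(\alpha,\alpha')=\E\,\sigma_s(g^l(\alpha))\sigma_{s'}(g^l(\alpha')),\qquad
\dot\Sigma^{l+1}(\alpha,\alpha')=\E\,\sigma'_s(g^l(\alpha))\sigma'_{s'}(g^l(\alpha')),\\
\Theta^{l+1}=\Sigma^{l+1}+\dot\Sigma^{l+1}\,\Theta^l ,
\end{gather*}
where the product is pointwise. By \emph{infinite-width HRTA} we mean the kernel form of (\ref{hrta}):
\begin{equation}\label{kernel}
u_0=g^{L+1},\qquad
u_{t+1}(\alpha)=u_t(\alpha)-\frac\tau n\sum_{i=1}^n\Theta^{L+1}\bigl(\alpha,(s(t),i)\bigr)\bigl(u_t(s(t),i)-y_i\bigr).
\end{equation}
Here $u_0$ is taken continuous in $s$; the proof below shows that this is possible.

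\begin{theorem}\label{infinite}
Suppose that Assumption \ref{data} holds, $L\ge2$ and $0<\tau\le1/((L+1)d)$. Almost surely there is a finite number $C(u_0)$ such that, for every schedule,
\[
\sum_{t=0}^\infty\frac1{2n}\sum_{i=1}^n|u_t(s(t),i)-y_i|^2\le\frac{C(u_0)}\tau .
\]
\end{theorem}

In particular, the losses at the starts of the stages are summable, however large and frequent the changes of $s$ are.

Write $K\succeq K'$ if the kernel $K-K'$ is positive semidefinite, and let $\fH(K)$ be the reproducing kernel Hilbert space of $K$. We use three standard facts about positive semidefinite kernels \cite{aronszajn1950}. Their pointwise products are positive semidefinite. If $K\succeq K'$, then $\fH(K)\supset\fH(K')$. If $K(\alpha,\alpha')=\langle\psi_\alpha,\psi_{\alpha'}\rangle$ in some Hilbert space, then $\fH(K)$ consists of the functions $\alpha\mapsto\langle w,\psi_\alpha\rangle$.

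\begin{lemma}\label{rkhs}
Under Assumption \ref{data}, for $l\ge3$, the space $\fH(\Theta^l)$ contains every function $h$ such that $h(\cdot,i)$ lies in the Sobolev space $H^1(I)$ for all $i$.
\end{lemma}

\begin{proof}
The process $g^2$ has the form (\ref{second}) with $(\vxi,\veta)\sim\mathcal N(\boldsymbol0,\mG)$. With $\lambda=\lambda_{\min}(\mG)>0$, this gives $\Theta^2\succeq\Sigma^2\succeq\lambda ss'\delta_{ii'}$. Hence $\Theta^3\succeq\lambda ss'\delta_{ii'}\dot\Sigma^3$, and $\fH(\Theta^3)$ contains every function
\begin{equation}\label{feature}
(s,i)\longmapsto s\,\E\bigl[w_i\,\sigma_s'(\vxi^\T\vx_i+s\eta_i)\bigr]
\end{equation}
in which $w_1,\dots,w_n$ are square-integrable random variables.

The pair $(\vxi^\T\vx_i,\eta_i)$ is a nondegenerate centered Gaussian. The root $\rho_i=-\vxi^\T\vx_i/\eta_i$ therefore has a Cauchy density $\pi_i$, which is continuous and positive. Extend $h(s,i)/s^2$ to a compactly supported $F_i\in H^1(\sR)$, and take
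\[
w_i=\sgn(\eta_i)\,F_i'(\rho_i)/\pi_i(\rho_i).
\]
This variable is square integrable. It has mean zero, since it is odd in $(\vxi,\veta)$. Using $\sigma'_s(z)=1-\frac s2+\frac s2\sgn z$ and $\vxi^\T\vx_i+s\eta_i=\eta_i(s-\rho_i)$, we find that (\ref{feature}) equals
\[
\frac{s^2}2\int_{\sR}F_i'(\rho)\sgn(s-\rho)\,\mathrm d\rho=s^2F_i(s)=h(s,i).
\]
This proves the case $l=3$.

Each $g^l(\alpha)$ is a centered Gaussian of positive variance. The same formula for $\sigma_s'$ thus gives $\dot\Sigma^{l+1}\succeq(1-\frac s2)(1-\frac{s'}2)$, so $\fH(\Theta^{l+1})\supset(1-\frac s2)\fH(\Theta^l)$. Multiplication by $1-\frac s2$ is a bijection of $H^1(I)$ because $s_+<2$. Induction on $l$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{infinite}]
For $s,s'\in I$ we have $|\sigma_s(z)|\le|z|$ and
\[
|\sigma_s(z)-\sigma_{s'}(z')|\le|z-z'|+|s-s'||z'| .
\]
By induction on $l$, the curve $s\mapsto g^l(s,i)$ is Lipschitz in mean square. A Lipschitz curve in a Hilbert space is the integral of a bounded derivative. By Fubini's theorem, $u_0(\cdot,i)$ therefore has a continuous version that lies in $H^1(I)$ almost surely. Lemma \ref{rkhs} shows that $z^*(s,i)=y_i-u_0(s,i)$ belongs to $\fH=\fH(\Theta^{L+1})$.

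Let $J_s:\fH\to\sR^n$ be evaluation at the points $(s,i)$. Since $\Sigma^l(\alpha,\alpha)\le d$ and $\dot\Sigma^l(\alpha,\alpha)\le1$, we have
\[
\|J_s\|^2\le\sum_{i=1}^n\Theta^{L+1}((s,i),(s,i))\le n(L+1)d .
\]
In terms of $z_t=u_t-u_0$, recursion (\ref{kernel}) is gradient descent in $\fH$ on the losses $\frac1{2n}\|J_{s(t)}(z-z^*)\|^2$, started at $z_0=0$. All these losses vanish at $z^*$. Lemma \ref{online} in the appendix gives the claim with $C(u_0)=\|z^*\|_{\fH}^2$.
\end{proof}

\subsection{Convergence of three-layer networks of finite width}

\begin{theorem}\label{finite}
Suppose that Assumption \ref{data} holds, $L=2$ and $0<\tau\le1/(5d)$. Apply (\ref{hrta}) to $\va$ only, keeping $\mW_1$ and $\mW_2$ at their initial values. With probability tending to one as $m\to\infty$, every schedule satisfies
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\fR_{S,s(t)}(\vth_t)\le C\left(\frac{\log m}m\right)^4 .
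\]
\end{theorem}

By (\ref{floor}), no method of training a three-layer NN improves this by more than a factor of order $\log^4m$ on independent uniform schedules, even if it trains all layers.

\begin{proof}
Condition on $\mW_1$, and assume $\frac12\mG\preceq\mG_m\preceq2\mG$, which has probability tending to one. The density of $(\vxi,\veta)$ in (\ref{second}) is then bounded below on each bounded set, uniformly in $m$. Let $U$ be the span of the $m$ neurons $\sigma_s(g(s,i))$ of the second layer, viewed as functions of $(s,i)$.

The condition that $g(s,i)>0$ for all $s\in I$ and all $i$ defines an open set of vectors $(\vxi,\veta)$, which contains $(\boldsymbol0,\boldsymbol1)$. With probability tending to one, $d+n$ neurons with linearly independent vectors satisfy it. These neurons output $g$ itself, so $U$ contains every function of the form (\ref{second}). By (\ref{form}), $U$ then contains $s\,\sigma(-g(s,i))$ for each of the $m$ neurons.

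Fix a sample index $j$ and an interval $J\subset[s_-/2,s_+]$. Consider the event that a neuron satisfies
\[
\vxi^\T\vx_j>0,\qquad \rho:=-\vxi^\T\vx_j/\eta_j\in J,\qquad g(\cdot,i)>0\ \text{ on }I\text{ for all }i\ne j .
\]
Its probability is at least $c|J|$. To see this, let $\vxi$ range over a small ball around $\vx_j$, and let $\eta_i\in[K,K+1]$ for $i\neq j$, with $K$ a large constant. For each such $\vxi$, the admissible values of $\eta_j$ form a uniformly bounded interval of length at least $c|J|$. A neuron in this event has $\eta_j<0$, and so
\[
\delta_{ij}\,s\,\sigma(s-\rho)\in U .
\]

Divide $[s_-/2,s_+]$ into equal intervals of length $h$, where $C_1\frac{\log m}m\le h\le2C_1\frac{\log m}m$. The probability that some pair $(j,J)$ has no neuron in its event is at most $(2n/h)\exp(-chm)$. This tends to zero if $C_1$ is large.

Suppose that every pair has such a neuron, and fix $j$. Two distinct roots $\rho<s_-$ give all affine functions on $I$ as combinations of the $\sigma(s-\rho)$. The roots inside $I$ cut it into intervals of length at most $2h$. Let $p_j$ be the piecewise linear interpolant of $y_j/s$ on this partition. Then $\delta_{ij}\,s\,p_j(s)\in U$, and $|s\,p_j(s)-y_j|\le Ch^2$ on $I$. Summing over $j$ yields an output vector $\va^*$ whose loss is at most $Ch^4$ for every $s\in I$.

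Finally, the linear map $J_s$ from $\va$ to the $n$ outputs satisfies $\|J_s\|^2\le nd\,\|\mW_1\|^2\|\mW_2\|^2/m^2$. The operator norms of these Gaussian matrices obey $\|\mW_1\|^2/m\to1$ and $\|\mW_2\|^2/m\to4$ in probability. Hence $\tau\|J_s\|^2\le n$ for all $s\in I$, with probability tending to one. Apply Lemma \ref{online} with $z^*=\va^*$, divide by $T$, and let $T\to\infty$.
\end{proof}

\section{Conclusion}

No finite network fits nonlinear labels along a whole interval of the activation homotopy, and the least possible loss has order $m^{-2L(L-1)}$. The loss jumps of two-layer HRTA thus come from the architecture, and no choice of width or optimizer removes them. With a second hidden layer, they are summable in the infinite-width limit, and output-layer training nearly attains the optimal rate at finite width.

For $L\ge3$ our optimal networks have finely tuned weights, and we do not know whether gradient descent can reach their rate. The construction also needs width at least of order $L^2$, so the behavior at fixed width as $L\to\infty$ remains open.

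\appendix
\section{A Loss Bound for Gradient Descent}

The following is a variant of the bounds of Cesa-Bianchi, Long and Warmuth \cite{cesa1996}. We include its short proof.

\begin{lemma}\label{online}
Let $\fH$ be a Hilbert space and $R_t(z)=\frac1{2n}\|A_tz-\boldsymbol b_t\|^2$, where $A_t:\fH\to\sR^n$ is linear and $\tau\|A_t\|^2\le n$. If $z_{t+1}=z_t-\tau\nabla R_t(z_t)$, then for all $z^*\in\fH$ and all $T$,
\[
\sum_{t<T}R_t(z_t)\le\frac{\|z_0-z^*\|^2}\tau+4\sum_{t<T}R_t(z^*).
\]
\end{lemma}

\begin{proof}
Put $\vr=A_tz_t-\boldsymbol b_t$ and $\vr^*=A_tz^*-\boldsymbol b_t$. Then
\begin{align*}
\|z_{t+1}-z^*\|^2-\|z_t-z^*\|^2
&\le-\frac{2\tau}n\vr^\T(\vr-\vr^*)+\frac\tau n\|\vr\|^2\\
&\le-\frac\tau{2n}\|\vr\|^2+\frac{2\tau}n\|\vr^*\|^2
=-\tau R_t(z_t)+4\tau R_t(z^*).
\end{align*}
Sum over $t<T$.
\end{proof}

\end{document}
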